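# On the Stability of Effective Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention weights over more than $d+1$ tokens cannot be recovered from the output of a head of dimension $d$. *Effective attention* replaces them by weights that reproduce the output and are determined by it, but these weights can be negative. We ask whether the negative weights can be removed without making the result hypersensitive to the attention it summarizes. We measure *instability* by the Lipschitz constant, in total variation, of the map from raw to effective attention. For $d\ge2$ and $n\ge d^2$ tokens, we show that the least instability achievable with negative mass at most $\nu>0$, in the worst case over value matrices, is of order $\sqrt d+\sqrt{d\min(d,\log n)}/\nu$. An explicit rule attains this rate. Furthermore, for Gaussian values with a fixed ratio $n/d>1$, we show that with high probability every nonnegative rule has instability exponential in $d$. The reason is that the convex hull of the values has an exponentially thin facet. For the same values, any fixed allowance of negative mass reduces the instability to $O(\sqrt{d\log d})$.

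## 1 Introduction

We study explanations of self-attention through the concept of *stability*: attention distributions that nearly agree should receive explanations that nearly agree. Raw attention is trivially stable, but it is not identifiable. Brunner et al. (2020) show that, on sequences of more than $d+1$ tokens, infinitely many attention distributions give the same head output. Their remedy, effective attention, projects out the null space of the values. The projected weights need not be a probability distribution, and they leave open how a version constrained to the simplex would behave.

Nonnegative versions exist. One can, for instance, report the maximum-entropy distribution with the given output. Our question is whether *any* such version is stable, and how much negative weight is needed to make one so.

In Section 3 we consider arbitrary values. We construct a rule that reproduces the output exactly, has negative mass at most $\nu$, and has instability at most
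$$\sqrt d\left(1+\frac{\sqrt{\min(d,\log n)}}{4\nu}\right).$$
For $n\le e^d$ it is a softmax whose keys are the values, plus a small linear correction. We prove that for $d\ge2$ and $n\ge d^2$ no rule, linear or not, improves on this worst-case bound by more than a constant factor, at any $\nu>0$. In the same range we find the optimal rate for rules that stay in the simplex and accept a small error in the output.

In Section 4 we consider Gaussian values, with $n/d$ fixed above one and $d$ large. With high probability, the best exact nonnegative rule has instability $e^{\Theta(d)}$. The lower bound covers the maximum-entropy rule, the minimal-norm rule in the simplex, and every other choice.

All results concern a single head with given values. Instability is a worst case over attention distributions, and we make no empirical claim about the distributions that trained models produce.

## 2 Background on Effective Attention

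We write $n$ for the sequence length and $d$ for the head dimension ($d_s$ and $d_v$ in Brunner et al.). The value matrix $V\in\mathbb R^{n\times d}$ has rows $v_1,\dots,v_n$. A row $a$ of the attention matrix lies in the probability simplex $\Delta\subset\mathbb R^n$, and its output $y=aV$ lies in the polytope
$$K=\operatorname{conv}(v_1,\dots,v_n).$$
The output projection of the head can be absorbed into $V$, since the projected values span at most $d$ dimensions.

Effective attention is the orthogonal projection of $a$ onto the column space of $V$. Brunner et al. also discuss the projection onto the column space of $\hat V=[V,\mathbf 1]$, whose weights sum to one. We denote the rows of $\hat V$ by $\hat v_j=(v_j,1)$.

Throughout, $|\cdot|$ is the Euclidean norm, $\log$ is the natural logarithm, and $c,C$ are positive constants that may change from line to line. They are absolute in Section 3.

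## 3 Attention Stability

We call a map $\Phi:K\to\mathbb R^n$ a *rule* if
$$\sum_j\Phi_j(y)=1\quad\text{and}\quad \Phi(y)V=y\qquad\text{for all }y\in K.$$
The effective attention of $a$ is then $\Phi(aV)$, which is identifiable by construction. A rule may depend on $V$ in any way. Its *negative mass* and its *instability* are
$$\operatorname{neg}(\Phi)=\sup_{y\in K}\sum_j\max(-\Phi_j(y),0),\qquad \operatorname{Lip}(\Phi)=\sup_{a\ne b\in\Delta}\frac{\|\Phi(aV)-\Phi(bV)\|_1}{\|a-b\|_1}.$$
We use the $\ell_1$ norm because attention is commonly read by summing it over a set of tokens, such as all punctuation marks. Half the $\ell_1$ distance is the largest change in any such sum.

The best achievable instability, for given values and in the worst case, is
$$L(V,\nu)=\inf\{\operatorname{Lip}(\Phi):\operatorname{neg}(\Phi)\le\nu\},\qquad L(d,n,\nu)=\sup_{V\in\mathbb R^{n\times d}}L(V,\nu).$$
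An invertible affine transformation of the values leaves $L(V,\nu)$ unchanged.

**Theorem 1.** *For every $V\in\mathbb R^{n\times d}$ and $\nu>0$,*
$$L(V,\nu)\le\sqrt d\left(1+\frac{\sqrt{\min(d,\log n)}}{4\nu}\right).\tag{1}$$
*For $d\ge2$, $n\ge2d$ and $\nu>0$,*
$$L(d,n,\nu)\ge c\sqrt d\left(1+\frac{\sqrt{\min(d,\log(n/d))}}{\nu}\right).\tag{2}$$
*In particular, the two bounds agree up to an absolute constant when $d\ge2$ and $n\ge d^2$.*

We will use a reformulation of instability in terms of outputs. For a difference $x$ of outputs, let
$$\|x\|_V=\min\Big\{\|z\|_1:\ \sum_jz_j=0,\ zV=x\Big\}$$
be the size of the smallest change of attention that moves the output by $x$.

**Lemma 1.** *For any map $\Phi:K\to\mathbb R^n$, $\operatorname{Lip}(\Phi)$ is its Lipschitz constant from $\|\cdot\|_V$ to $\|\cdot\|_1$.*

*Proof.* One direction follows from $\|(a-b)V\|_V\le\|a-b\|_1$. For the other, assume $\operatorname{Lip}(\Phi)<\infty$. Let $a,b\in\Delta$ have positive entries, let $z$ attain $\|(b-a)V\|_V$, and put $a_t=(1-t)a+tb$. For large $N$, each $a_t+z/N$ lies in $\Delta$ and has the same output as $a_{t+1/N}$. Summing over $t=0,1/N,\dots,1-1/N$ gives
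$$\|\Phi(aV)-\Phi(bV)\|_1\le\operatorname{Lip}(\Phi)\|z\|_1.$$
General $a,b$ follow by continuity of $a\mapsto\Phi(aV)$. ∎

For a rule, $\Phi(y)-\Phi(y')$ is a candidate in the definition of $\|y-y'\|_V$. Hence $\operatorname{Lip}(\Phi)\ge1$ unless $K$ is a point.

### 3.1 The null space projection

We first check how the existing projections fare. Take $d=1$ and $n=2r+2$. Let $r$ values equal $1$, let $r$ equal $-1$, and let the last two be $\pm\sqrt r$. The column $V$ is orthogonal to $\mathbf 1$ and has squared norm $4r$.

If all attention goes to the token with value $\pm\sqrt r$, the effective attention is $\pm V^T/(4\sqrt r)$. Projecting with $\hat V$ adds $1/n$ to each entry. For both projections, therefore,
$$\text{negative mass}\ge\frac{\sqrt r-1}{4},\qquad\text{instability}\ge\frac{\sqrt r+1}{2}.$$
Two outlying values thus make both quantities grow like $\sqrt n$. By continuity, the same growth occurs for strictly positive attention. In contrast, the bound (1) stays bounded as $n$ grows.

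### 3.2 Upper bound for the instability

Intuitively, the maximum-entropy rule is unstable because it must follow the output in directions where the attended values barely vary. We let a softmax handle the other directions, and pass the remainder to a linear rule. The remainder is small, so it creates little negative mass.

**The linear part.** Working in the affine hull, we may assume that $K$ has nonempty interior and $d\ge1$. Choose $\pi\in\Delta$ to maximize $\det\sum_j\pi_j\hat v_j\hat v_j^T$, the optimal design of Kiefer and Wolfowitz (1960). Change affine coordinates so that the values have mean zero and identity covariance under $\pi$.

The derivative of the log-determinant from $\pi$ towards the $j$-th vertex of $\Delta$ is $|\hat v_j|^2-(d+1)$, and it is at most zero. Hence $|v_j|\le\sqrt d$, and
$$|(a-b)V|\le\sqrt d\,\|a-b\|_1.\tag{3}$$
Define $R(x)\in\mathbb R^n$ by $R(x)_j=\pi_j\langle v_j,x\rangle$. By our choice of coordinates and the Cauchy–Schwarz inequality,
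$$\sum_jR(x)_j=0,\qquad R(x)V=x,\qquad\|R(x)\|_1\le|x|.\tag{4}$$

**The nonnegative part.** Put $g=\min(d,\log n)$. For each $\theta\in\mathbb R^d$ we define a random point $X_\theta\in K$ with law proportional to $e^{\langle\theta,x\rangle}d\mu(x)$, and a vector $p(\theta)\in\Delta$.

- If $\log n\le d$, let $\mu$ be the counting measure on the $n$ values, and let $p(\theta)=\operatorname{softmax}(\langle\theta,v_1\rangle,\dots,\langle\theta,v_n\rangle)$.
- Otherwise, let $\mu$ be Lebesgue measure on $K$, and let $p(\theta)=\mathbb E\,\kappa(X_\theta)$. Here $\kappa(x)\in\Delta$ gives the barycentric coordinates of $x$ in a fixed triangulation of $K$ with vertices among the values.

Let $\bar x(\theta)$ and $\Sigma(\theta)$ be the mean and covariance of $X_\theta$. In both cases $p(\theta)V=\bar x(\theta)$. Differentiating in a direction $\xi$ gives
$$\|\partial_\xi p(\theta)\|_1\le\mathbb E\,|\langle\xi,X_\theta-\bar x(\theta)\rangle|\le\sqrt{\xi^T\Sigma(\theta)\xi}.\tag{5}$$
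We also have
$$\max_{x\in K}\langle\theta,x\rangle-\langle\theta,\bar x(\theta)\rangle\le g.\tag{6}$$
In the first case, the maximum is at most $\log\sum_je^{\langle\theta,v_j\rangle}$, which equals $\langle\theta,\bar x(\theta)\rangle$ plus the entropy of $p(\theta)$.

In the second case, (6) is an inequality of Kalai and Vempala (2006). To verify it, translate $K$ so that the maximum is attained at the origin. Then $s^d\int_Ke^{s\langle\theta,x\rangle}dx=\int_{sK}e^{\langle\theta,x\rangle}dx$ is nondecreasing in $s>0$, and its logarithmic derivative at $s=1$ is $d+\langle\theta,\bar x(\theta)\rangle$.

**The rule.** Put $\lambda=4\nu^2/g$. Let $\theta=\theta(y)$ minimize the strongly convex function
$$\log\int e^{\langle\theta,x\rangle}d\mu(x)+\frac\lambda2|\theta|^2-\langle\theta,y\rangle,$$
so that $\bar x(\theta)+\lambda\theta=y$. We define *stable effective attention* by
$$\Phi(y)=p(\theta)+R(\lambda\theta).\tag{7}$$
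By (4), this is a rule. For $y\in K$, (6) gives $\lambda|\theta|^2=\langle\theta,y-\bar x(\theta)\rangle\le g$. Therefore
$$\|R(\lambda\theta)\|_1\le\lambda|\theta|\le\sqrt{\lambda g}=2\nu.\tag{8}$$
The entries of $R(\lambda\theta)$ sum to zero and $p(\theta)\ge0$, so $\operatorname{neg}(\Phi)\le\nu$.

The derivative of $\theta(y)$ in a direction $x$ is $\xi=(\Sigma+\lambda I)^{-1}x$. Since $\sqrt s/(s+\lambda)\le1/(2\sqrt\lambda)$ for $s\ge0$, (5) and (4) give
$$\|\partial_\xi p(\theta)\|_1\le\frac{|x|}{2\sqrt\lambda}=\frac{\sqrt g}{4\nu}|x|,\qquad\|R(\lambda\xi)\|_1\le|x|.\tag{9}$$
Integrating along segments and using (3) proves (1). ∎

For $n\le e^d$, evaluating (7) takes one smooth convex minimization in $d$ variables per attention row. The design $\pi$ is shared by all rows that use the same values.

### 3.3 Lower bound for the instability

We obtain the two terms of (2) from two value matrices. Both use the following standard fact, proved in Appendix A.

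**Lemma 2.** *For every $m\ge1$ there are $h_1,\dots,h_{100m}\in\{\pm1\}^m$ such that the average of $|\langle\theta,h_l\rangle|$ over $l$ is at least $|\theta|/2$ for all $\theta\in\mathbb R^m$.*

**The term $\sqrt d$.** This term remains even when negative mass is unlimited.

**Lemma 3.** *Suppose that $K$ has nonempty interior and $|v_j|\le r$ for all $j$. Suppose also that vectors $u_1,\dots,u_N$ satisfy $\|u_l\|_V\le2$ and $\frac1N\sum_l|\langle\theta,u_l\rangle|\ge b|\theta|$ for all $\theta$, where $b>0$. Then every rule has $\operatorname{Lip}(\Phi)\ge bd/(2r)$.*

*Proof.* If $\operatorname{Lip}(\Phi)$ is finite, then $\Phi$ is differentiable at some interior point, by Lemma 1 and Rademacher's theorem. Differentiate $\sum_j\Phi_j(y)v_j=y$ there and take the trace:
$$d=\sum_j\langle\nabla\Phi_j,v_j\rangle\le r\sum_j|\nabla\Phi_j|\le\frac r{bN}\sum_l\sum_j|\langle\nabla\Phi_j,u_l\rangle|\le\frac{2r}b\operatorname{Lip}(\Phi).\qquad∎$$

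Take $m=d$ in Lemma 2, the $200d$ values $\pm h_l$, and $u_l=2h_l$. Every rule for these values satisfies
$$\operatorname{Lip}(\Phi)\ge\sqrt d/2.\tag{10}$$

**The term in $1/\nu$.** The idea is to place two groups of values on parallel faces of $K$. The *top* values are close together and the *base* values are spread out. A rule with little negative mass must explain outputs on the top face almost entirely by top tokens, which requires large changes of weight. Raw attention can produce the same changes of output by moving very little weight among the base tokens.

Formally, let $W\subset\{\pm1\}^D$ and $\alpha>0$ satisfy $\alpha[-1,1]^D\subset\operatorname{conv}W$. For $\rho>0$, consider the following values in $\mathbb R^{D+1}$:
$$\text{base: }(\pm e_i,0),\ \ i\le D,\qquad\qquad\text{top: }(\rho w,1),\ \ w\in W.$$
For each $s\in\{\pm1\}^D$, the point $y(s)=(\rho\alpha s,1)$ lies in $K$. Given any map $\Phi:K\to\mathbb R^n$, let
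$$q(s)=\sum_{w\in W}\Phi_w(y(s))\,w.$$

Let $s^i$ be $s$ with its $i$-th sign flipped. The base tokens give $\|(e_i,0)\|_V\le1$, so $\|y(s)-y(s^i)\|_V\le2\rho\alpha$. Since $|w_i|=1$, Lemma 1 yields $|q_i(s)-q_i(s^i)|\le2\rho\alpha\operatorname{Lip}(\Phi)$. For uniformly random $s$ we obtain
$$\mathbb E\langle s,q(s)\rangle=\frac12\sum_i\mathbb E\,s_i\big(q_i(s)-q_i(s^i)\big)\le\rho\alpha D\operatorname{Lip}(\Phi).\tag{11}$$

Now let $\Phi$ be a rule with negative mass at most $\nu$. The last coordinate of $y(s)$ forces the top weights to sum to one. The base weights therefore sum to zero and have $\ell_1$ norm at most $2\nu$. Pairing $\Phi(y(s))V=y(s)$ with $(s,0)$ gives
$$\rho\langle s,q(s)\rangle\ge\rho\alpha D-2\nu.$$
Choose $\rho=4\nu/(\alpha D)$. Then $\langle s,q(s)\rangle\ge\alpha D/2$, and (11) gives
$$\operatorname{Lip}(\Phi)\ge\frac1{2\rho}=\frac{\alpha D}{8\nu}.\tag{12}$$

It remains to make $\alpha D$ large with few tokens. Write $D=km$ and identify $\mathbb R^D$ with the $k\times m$ matrices. Let
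$$W=\{t\,h_l^T:\ t\in\{\pm1\}^k,\ l\le100m\}.$$
For a matrix $\Theta$ with rows $\Theta_1,\dots,\Theta_k$, Lemma 2 gives
$$\max_{w\in W}\langle\Theta,w\rangle=\max_l\sum_i|\langle\Theta_i,h_l\rangle|\ge\frac12\sum_i|\Theta_i|\ge\frac1{2\sqrt m}\sum_{i,j}|\Theta_{ij}|.$$
Comparing support functions, we may take $\alpha=1/(2\sqrt m)$. Thus
$$\alpha D=\tfrac12\sqrt{kD},\qquad|W|\le100m2^k.\tag{13}$$

**Choice of parameters.** The arguments above are unaffected by repeating tokens or by embedding the values in a larger space. If $n\ge204d$, take
$$k=\min\Big(d-1,\Big\lfloor\log_2\frac n{102d}\Big\rfloor\Big),\qquad m=\Big\lfloor\frac{d-1}k\Big\rfloor.\tag{14}$$
Then $(d-1)/2\le D\le d-1$ and $k\ge c\min(d,\log(n/d))$. The construction uses at most $102d\,2^k\le n$ tokens. The larger of the bounds (10) and (12) gives (2).

If $2d\le n<204d$, we only need $L(d,n,\nu)\ge c\sqrt d(1+1/\nu)$. For $n\ge408$, apply the previous case in dimension $\lfloor n/204\rfloor$, which is at least $2$ and at least $d/204$. For $n<408$, the dimension is bounded. We then use $\operatorname{Lip}(\Phi)\ge1$ together with (12) for the four-token example $D=1$, $W=\{\pm1\}$, $\alpha=1$. This completes the proof of Theorem 1. ∎

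### 3.4 Stability with probability constraints

Letting $\nu\to0$ in the four-token example shows that $L(2,4,0)=\infty$. To keep a probability vector with a uniform guarantee of stability, we must therefore accept some error in the output.

We call a map $\Psi:K\to\Delta$ *$\varepsilon$-faithful* if it reproduces every linear readout to within a fraction $\varepsilon$ of its range:
$$|\langle\theta,\Psi(y)V-y\rangle|\le\varepsilon\Big(\max_j\langle\theta,v_j\rangle-\min_j\langle\theta,v_j\rangle\Big)\qquad\text{for all }\theta\text{ and }y\in K.$$

**Theorem 2.** *For every $V$ and $\varepsilon>0$ there is an $\varepsilon$-faithful map with instability at most $\sqrt{d\min(d,\log n)}/(4\varepsilon)$. Conversely, there is an absolute $\varepsilon_0>0$ with the following property. For $d\ge2$, $n\ge d^2$ and $0<\varepsilon\le\varepsilon_0$, there is a $V$ for which every $\varepsilon$-faithful map has instability at least $c\sqrt{d\min(d,\log n)}/\varepsilon$.*

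*Proof.* For the upper bound, set $\nu=\varepsilon$ and keep only the term $p(\theta)$ in (7). The omitted vector sums to zero and has $\ell_1$ norm at most $2\varepsilon$ by (8), which gives faithfulness. The instability bound follows from (3) and (9).

For the lower bound, use the parameters (14) if $d\ge204$, and the four-token example otherwise. With (14), either $m=1$ or $m\le d\le204\cdot2^k$, because $n\ge d^2$. Hence $\log|W|\le Ck$. Put $M(s)=\max_{w\in W}|\langle s,w\rangle|$. The subgaussian maximal inequality and (13) give
$$\mathbb EM(s)\le\sqrt{2D\log(2|W|)}\le C_1\alpha D$$
for an absolute $C_1\ge1$. The bound $\mathbb EM(s)\le C_1\alpha D$ also holds in the four-token example.

Define $q(s)$ from an $\varepsilon$-faithful map $\Psi$. Faithfulness in the last coordinate shows that $\Psi(y(s))$ gives the base tokens total weight at most $\varepsilon$. The readout $(s,0)$ has range at most $2+2\rho M(s)$. Therefore
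$$\rho\langle s,q(s)\rangle\ge\rho\alpha D-3\varepsilon-2\varepsilon\rho M(s).$$
Take $\rho=12\varepsilon/(\alpha D)$ and $\varepsilon_0=1/(8C_1)$. Then $\mathbb E\langle s,q(s)\rangle\ge\alpha D/2$, and (11) gives $\operatorname{Lip}(\Psi)\ge\alpha D/(24\varepsilon)$, which has the claimed order. ∎

## 4 Stability for Random Values

The values in Section 3.3 were designed to be difficult. We now show that exact nonnegative rules also fail for typical values, in the regime where the sequence length is a fixed multiple of the head dimension.

### 4.1 Setup

Fix $\gamma\in(0,1)$ and let $d=\lfloor\gamma n\rfloor$. Let $v_1,\dots,v_n$ be independent standard Gaussian vectors in $\mathbb R^d$. By affine invariance, any common nondegenerate Gaussian law gives the same distribution of $L(V,\nu)$. In this section constants may depend on $\gamma$, and "with high probability" means with probability tending to one as $n\to\infty$.

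**Theorem 3.** *With high probability,*
$$e^{cd}\le L(V,0)\le e^{Cd},$$
*and, simultaneously for all $\nu>0$,*
$$c\sqrt d\le L(V,\nu)\le\sqrt d+C\sqrt{d\log d}/\nu.$$

A nonnegative rule has no freedom on a facet of $K$, where it must return the barycentric coordinates. One very thin facet therefore makes all nonnegative rules unstable. To find such a facet we use two lemmas, proved in Appendix B. The first says that no hyperplane passes close to many more than $d$ of the values.

**Lemma 4.** *There is a $C_0\ge1$ such that for every $\eta>0$ there is a $\delta\in(0,1)$ for which, with high probability, $\|\hat V\|_{\rm op}\le C_0\sqrt d$ and*
$$|\hat V_S\,\xi|\ge\delta\sqrt d\,|\xi|\qquad\text{for all }\xi\in\mathbb R^{d+1}\text{ and all row sets }S\text{ with }|S|\ge(1+\eta)d.$$

Put $\sigma=\delta/C_0$. Suppose that a unit vector $\xi$ is orthogonal to the rows of $\hat V$ in $S$, and that a vector $\xi'$ is orthogonal to those in $S'$. On the event of Lemma 4,
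$$|S\cup S'|\ge(1+\eta)d\quad\Longrightarrow\quad|\xi-\xi'|\ge\sigma,\tag{15}$$
because $\delta\sqrt d\le|\hat V_{S\cup S'}\xi|=|\hat V_{S'\setminus S}(\xi-\xi')|\le C_0\sqrt d\,|\xi-\xi'|$.

The second lemma says that a Gaussian vector hits one of many tiny targets, provided that they lie in separated planes.

**Lemma 5.** *For all $\sigma,\varepsilon\in(0,1)$ there is an $A=A(\sigma,\varepsilon)$ such that the following holds in every dimension. Let $\Pi_1,\dots,\Pi_M\subset\mathbb R^{d+1}$ be two-dimensional subspaces, with every unit vector of $\Pi_i$ at distance at least $\sigma$ from $\Pi_j$ for $j\ne i$. Let $E_i$ be a measurable subset of the unit disc of $\Pi_i$ with area at least $\omega$, where $M\omega\ge A$. Let $v$ be a standard Gaussian vector in $\mathbb R^d$. Then, with probability at least $1-\varepsilon$, the orthogonal projection of $(v,1)$ onto $\Pi_i$ lies in $E_i$ for some $i$.*

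### 4.2 A thin facet

**Proposition 1.** *With high probability, $K$ has a facet in which one vertex lies within distance $e^{-cd}$ of the affine hull of the other vertices of that facet.*

We first reveal $n-1$ values and find exponentially many well-separated ridges (faces of codimension two) of their hull. We then show that the last value nearly lies in the affine hull of one of them, on a side where the two together form a facet.

*Proof.* Let $K'=\operatorname{conv}(v_1,\dots,v_{n-1})$. Almost surely the values are in general position, so we can identify facets with sets of $d$ indices. A facet $F$ of $K'$ has a unit normal $\xi_F\in\mathbb R^{d+1}$ with $\langle\xi_F,\hat v_j\rangle=0$ for $j\in F$ and $\langle\xi_F,\hat v_j\rangle>0$ for the other $j<n$.

**Many facets.** Donoho and Tanner (2005) prove that there is a $\tau=\tau(\gamma)>0$ such that, with high probability, every set of $k=\lfloor\tau d\rfloor$ values is the vertex set of a face of $K$. This property passes to $K'$. Each facet contains $\binom dk$ such sets, so the number of facets of $K'$ is at least
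$$\binom{n-1}k\Big/\binom dk\ge\Big(\frac{n-1}d\Big)^k\ge e^{\beta d}$$
for some $\beta=\beta(\gamma)>0$ and all large $n$.

Put $B=e^{\beta d/8}$ and $r=\lceil\eta d\rceil$. For any $d$-set $F$, at most $(en/(4r))^{8r}$ sets $F'$ of size $d$ have $|F'\setminus F|\le4r$. Fix $\eta>0$ so small that this count is at most $B$ for large $n$.

We condition on $v_1,\dots,v_{n-1}$. We may assume that they satisfy the facet count and the conclusions of Lemma 4 for these rows. Greedy selection gives $M\ge e^{\beta d}/B$ facets $F_1,\dots,F_M$ with $|F_i\setminus F_j|>4r$ for $i\ne j$.

**Many ridges.** The adjacency graph of facets is connected, and each step in it replaces one vertex. Follow a simple path from $F_i$ towards another selected facet, and stop at the first facet $F'$ with $|F'\setminus F_i|=r$. This path has at most $B$ steps, while $|\xi_{F_i}-\xi_{F'}|\ge\sigma$ by (15). Hence two consecutive facets on it have normals $\xi_i,\xi_i'$ forming an angle $\varphi_i\ge\sigma/B$.

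Let $G_i$ be the set of $d-1$ indices shared by these two facets. Then $|F_i\setminus G_i|\le r+1$. For $i\ne j$ and large $n$,
$$|G_i\cup G_j|\ge d+4r-2(r+1)\ge(1+\eta)d.$$
Let $\Pi_i=\operatorname{span}(\xi_i,\xi_i')$, the orthogonal complement of $\{\hat v_j:j\in G_i\}$. By (15), these planes satisfy the separation hypothesis of Lemma 5.

**The last value.** Put $t=e^{-\beta d/4}$ and
$$E_i=\{x\in\Pi_i:\ |x|\le t,\ \langle\xi_i,x\rangle\langle\xi_i',x\rangle<0\}.$$
This is a pair of opposite sectors of total area $\varphi_it^2\ge\omega$, where $\omega=\sigma t^2/B$. We have $M\omega\ge\sigma e^{\beta d/4}\to\infty$. By Lemma 5, with high probability the projection of $\hat v_n$ onto some $\Pi_i$ lies in $E_i$.

For this $i$, the vector
$$|\langle\xi_i',\hat v_n\rangle|\,\xi_i+|\langle\xi_i,\hat v_n\rangle|\,\xi_i'$$
is orthogonal to $\hat v_j$ for $j\in G_i\cup\{n\}$ and has positive inner product with every other $\hat v_j$. Thus $G_i\cup\{n\}$ is a facet of $K$.

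Moreover, $\hat v_n$ is within $t$ of the span of $\{\hat v_j:j\in G_i\}$. So there is a vector $z$ supported on this facet with $z_n=1$ and $|z\hat V|\le t$. In particular, $|\sum_jz_j|\le t$. Subtracting this sum from one coordinate in $G_i$, we obtain a vector $z$, still supported on the facet, with
$$z_n=1,\qquad\sum_jz_j=0,\qquad|zV|\le t(1+C_0\sqrt d)\le e^{-cd}.\tag{16}$$
This proves the proposition. ∎

### 4.3 Consequences for effective attention

We now prove Theorem 3. We use Lemma 4 with an $\eta\in(0,1)$ such that $(1+\eta)\gamma<1$.

**Nonnegative rules, lower bound.** Let $a$ be uniform on the facet of Proposition 1. Let $b=a+sz$, with $z$ from (16) and $s>0$ small enough that $b\in\Delta$. A nonnegative representation of a point of this facet is supported on its vertices, which are affinely independent. Every nonnegative rule therefore has $\Phi(aV)=a$ and $\Phi(bV)=b$. By Lemma 1,
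$$\operatorname{Lip}(\Phi)\ge\frac{\|z\|_1}{\|zV\|_V}\ge\frac1{\|zV\|_V}.$$
By Lemma 4, the least Euclidean norm solution of $z'\hat V=(x,0)$ has norm at most $|x|/(\delta\sqrt d)$. Hence $\|x\|_V\le\sqrt n\,|x|/(\delta\sqrt d)\le C|x|$. Together with (16), this gives $L(V,0)\ge e^{cd}$.

**Nonnegative rules, upper bound.** Use barycentric coordinates in a triangulation of $K$ with vertices among the values. On a simplex with vertex set $S$, the gradient of the $j$-th coordinate has norm at most the reciprocal of the distance from $\hat v_j$ to the span of the other rows of $\hat V_S$.

By inequality (17) of Appendix B, applied conditionally on those other rows, this distance is below $3^{-n}$ with probability at most $2\cdot3^{-n}$. A union bound over at most $n2^n$ pairs $(S,j)$ shows that, with high probability, all the gradients have norm at most $3^n$. The rule is continuous and piecewise affine, so its instability is at most $(d+1)3^nC_0\sqrt d\le e^{Cd}$.

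**Rules with negative mass.** The upper bound is (1). For the lower bound, let $\bar v$ be the mean value and put $u_j=v_j-\bar v$, so that $\|u_j\|_V\le2$. Given $\theta$, let $\xi=(\theta,-\langle\theta,\bar v\rangle)$, so that $\langle\hat v_j,\xi\rangle=\langle\theta,u_j\rangle$.

Apply Lemma 4 to the $\lceil(1+\eta)d\rceil$ indices with the smallest $|\langle\theta,u_j\rangle|$. It follows that each of the remaining indices, of which there are at least $cn$, has $|\langle\theta,u_j\rangle|\ge\delta|\theta|/2$. Lemma 3 now applies with $r=C_0\sqrt d$ and a constant $b>0$, and gives $L(V,\nu)\ge c\sqrt d$. ∎

The exponential lower bound does not depend on our choice of $\ell_1$, since all $\ell_p$ norms on $\mathbb R^n$ agree within a factor $n$. Nor is it avoided by restricting to strictly positive attention. A rule that is Lipschitz on positive rows extends by continuity to a rule on $K$ with the same constant.

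## 5 Related Work

Effective attention is due to Brunner et al. (2020), and Sun and Marasović (2021) study it empirically. Bhardwaj et al. (2021) observe that the key dimension restricts which alternative weights a head can generate. We keep the original setting, in which all distributions are admissible. Naim and Asher (2024) are closest to our question. They advocate the projection onto the column space of $[V,\mathbf 1]$ and argue, in their Section 4.2, that it is always nonnegative. The example in Section 3.1 shows that it is not, and Theorems 1 and 3 quantify what any repair must cost.

The linear end of our trade-off is classical. The rate $\sqrt d$ is that of the Kadec–Snobar (1971) bound on projection constants, and passing from a Lipschitz map to a linear one, as in Lemma 3, goes back to Lindenstrauss (1964). These results do not constrain the weights to be nearly nonnegative. The dependence on $\nu$ and $n$, and its optimality, are the new content of Theorem 1.

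At the nonnegative end, a rule is a system of generalized barycentric coordinates. Sukumar (2004) constructs such coordinates by maximizing entropy, and Difonzo (2023) studies the sensitivity of the set of all representations for a given polytope. Straszak and Vishnoi (2019) prove that maximum-entropy distributions change by about the square root of a perturbation of their mean, for integer polytopes whose facets have small integer coefficients. Our relaxed rule is Lipschitz for arbitrary real values. Epasto et al. (2020) find optimal trade-offs between accuracy and smoothness for a different map, from scores to a distribution that nearly maximizes the score.

Several ingredients of Section 3 are borrowed. The term $p(\theta)$ in (7) is regularized maximum entropy (Dudík et al., 2007). Combining exponential weights with an optimal design is familiar from linear bandits (Bubeck et al., 2012). The sign-flipping step (11) is in the style of Assouad's lemma and of fingerprinting arguments (Bun et al., 2014). Lemma 2 is a Euclidean embedding of the type introduced by Kashin (1977).

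Rademacher and Shu (2020) are closest to Section 4. They show that, with probability bounded away from zero, a Gaussian polytope in the proportional regime has a vertex exponentially close to the hyperplane of a facet that does not contain it. From them we take the count of facets through neighborliness, the greedy selection of separated index sets, and the idea of revealing one point last. Their event does not by itself give instability, because two nearly coplanar facets can both be well shaped. Proposition 1 provides the stronger event that a single facet is thin, which is a coincidence of codimension two. The conditioning step in Lemma 5 resembles correlation rounding (Barak et al., 2011).

## 6 Conclusion

We asked whether identifiable attention weights can be both nonnegative and stable. For $d\ge2$ and $n\ge d^2$, we determined the worst-case trade-off between negative mass and instability up to an absolute constant, and gave a rule that attains it. For Gaussian values at a fixed ratio $n/d>1$, exact nonnegativity costs exponential instability with high probability, while a fixed allowance of negative mass costs only $O(\sqrt{d\log d})$. The negative entries of effective attention thus serve a purpose, although the orthogonal projection can use far more negative mass than is needed.

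Some questions remain open. For $2d\le n<d^2$, the bounds of Theorem 1 can differ by a factor of order $\sqrt{\log d}$. For Gaussian values, we have not determined the exact dependence on $\nu$. Finally, it would be useful to measure how close the attention of trained models comes to the unstable regions identified here.

## Appendix A: Sign Vectors

*Proof of Lemma 2.* Draw $h_1,\dots,h_N$ independently and uniformly from $\{\pm1\}^m$, with $N=100m$. Khintchine's inequality with its best constant (Szarek, 1976) gives $\mathbb E|\langle\theta,h_1\rangle|\ge|\theta|/\sqrt2$. Let $\epsilon_l$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give
$$\mathbb E\sup_{|\theta|=1}\Big(\mathbb E|\langle\theta,h_1\rangle|-\frac1N\sum_l|\langle\theta,h_l\rangle|\Big)\le\frac2N\,\mathbb E\Big|\sum_l\epsilon_lh_l\Big|\le2\sqrt{m/N}=\frac15.$$
For some outcome the supremum is at most $1/5$, and $1/\sqrt2-1/5>1/2$. ∎

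## Appendix B: Gaussian Estimates

### B.1 Proof of Lemma 4

With high probability $\|V\|_{\rm op}\le3\sqrt n$, and then $\|\hat V\|_{\rm op}\le4\sqrt n\le C_0\sqrt d$.

For a fixed unit vector $\xi=(\theta,\xi_0)$, the variable $X=\langle\hat v_j,\xi\rangle$ is Gaussian with mean $\xi_0$ and variance $|\theta|^2$. We claim that
$$\mathbb P(|X|\le s)\le2s\qquad\text{for all }s>0.\tag{17}$$
Only $s<1/2$ needs proof. If $|\theta|\ge1/2$, the density of $X$ is below $1$. Otherwise $|\xi_0|>0.86$, and either $X=\pm1$ or the density on $[-1/2,1/2]$ is at most $1/(0.36\sqrt{2\pi e})<1$.

Integrating (17) gives $\mathbb Ee^{-X^2/s^2}\le2s$. With $s=2\delta<1/2$, Markov's inequality yields, for fixed $\xi$ and $S$,
$$\mathbb P\big(|\hat V_S\xi|\le2\delta\sqrt d\big)\le e^d(4\delta)^{(1+\eta)d}.$$
The unit sphere has a $\delta/C_0$-net with at most $(3C_0/\delta)^{d+1}$ points. A union bound over this net and all $S$ gives failure probability at most
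$$2^ne^d(3C_0/\delta)^{d+1}(4\delta)^{(1+\eta)d},$$
which tends to zero if $\delta$ is small in terms of $\gamma$ and $\eta$. Passing from the net to the sphere loses at most $\delta\sqrt d$. ∎

### B.2 Proof of Lemma 5

We condition on a bounded number of directions, after which most pairs of projections are nearly independent, and then apply the second moment method.

**Conditioning.** Write $x=(v,1)$. Let $Q_i:\mathbb R^{d+1}\to\mathbb R^2$ be the projection onto $\Pi_i$ in orthonormal coordinates, and view $E_i$ in these coordinates. The matrix $S=\frac1M\sum_iQ_i^TQ_i$ is positive semidefinite with trace $2$.

For a parameter $\zeta>0$, let $U$ be spanned by $e_{d+1}$ and the eigenvectors of $S$ with eigenvalue above $\zeta$. Then $\dim U\le1+2/\zeta$. Let $P$ be the projection onto $U^\perp$, and put $\Gamma_{ij}=Q_iPQ_j^T$. Since $\|PSP\|_{\rm op}\le\zeta$,
$$\frac1{M^2}\sum_{i,j}\|\Gamma_{ij}\|_F^2=\operatorname{tr}\big((PSP)^2\big)\le2\zeta.\tag{18}$$

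As $e_{d+1}\in U$, the vector $Px$ is standard Gaussian on $U^\perp$ and independent of $(I-P)x$. Given $(I-P)x$, the vectors $Q_ix$ are therefore jointly Gaussian, with means $\mu_i=Q_i(I-P)x$ and cross-covariances $\Gamma_{ij}$.

We have $\mathbb E|\mu_i|^2\le3$. Put $H=\sqrt{12/\varepsilon}$. By Markov's inequality, with probability at least $1-\varepsilon/2$, at least half of the indices satisfy $|\mu_i|\le H$. We condition on a value of $(I-P)x$ for which this holds.

**Nondegeneracy.** Let $F$ be a subspace of dimension at most $3+2/\zeta$. At most $N_0=(1+4/\sigma)^{3+2/\zeta}$ of the planes contain a unit vector within $\sigma/4$ of $F$. Indeed, the projections of such vectors onto $F$, one from each plane, are $\sigma/2$-separated points of the unit ball.

Call an index $i$ *bad* if $\Pi_i$ has a unit vector within $\sigma/4$ of $U$. Call an ordered pair $(i,j)$ *bad* if $\Pi_j$ has a unit vector within $\sigma/4$ of $U+\Pi_i$; this includes $j=i$. There are at most $N_0$ bad indices and at most $N_0M$ bad pairs.

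If $i$ is not bad, then $(\sigma/4)^2I\preceq\Gamma_{ii}\preceq I$. If in addition $(i,j)$ is not bad, then all $w\in\Pi_i$ and $w'\in\Pi_j$ satisfy
$$|P(w+w')|\ge\frac\sigma4|w'|,\qquad|P(w+w')|\ge\frac\sigma4|w|-|w'|.$$
These inequalities give $|w|+|w'|\le24\sigma^{-2}|P(w+w')|$. The conditional covariance of $(Q_ix,Q_jx)$ therefore has its eigenvalues in $[\sigma^4/576,\,2]$.

The symmetric $4\times4$ matrices with eigenvalues in this interval form a compact convex set, which is preserved by setting the off-diagonal $2\times2$ blocks to zero. On this set, the Gaussian density is smooth and positive in its argument, mean and covariance. Hence there are constants $b_0,B_0>0$, depending only on $\sigma$ and $H$, for which the following holds on the unit discs.

- If $i$ is not bad and $|\mu_i|\le H$, the density of $Q_ix$ is at least $b_0$.
- If $i,j$ are two such indices and $(i,j)$ is not bad, the joint density of $(Q_ix,Q_jx)$ is at most $1+B_0\|\Gamma_{ij}\|_F$ times the product of the two marginal densities.

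**Second moment.** Let $J$ be the set of indices that are not bad and satisfy $|\mu_i|\le H$. Since $\omega\le\pi$, taking $A\ge6\pi N_0$ ensures $|J|\ge M/2-N_0\ge M/3$. With all probabilities conditional, define
$$Z=\frac1{|J|}\sum_{i\in J}\frac{\mathbf 1\{Q_ix\in E_i\}}{\mathbb P(Q_ix\in E_i)},$$
so that $\mathbb EZ=1$. The covariance of two normalized indicators is at most $B_0\|\Gamma_{ij}\|_F$ if the pair is not bad, and at most $1/(b_0\omega)$ in any case. Chebyshev's inequality, the Cauchy–Schwarz inequality and (18) give
$$\mathbb P(Z=0)\le\operatorname{Var}Z\le9B_0\sqrt{2\zeta}+\frac{9N_0}{b_0M\omega}.$$
Choose $\zeta$ so that the first term is at most $\varepsilon/4$. This fixes $N_0$. Then choose $A\ge6\pi N_0$ so that the second term is at most $\varepsilon/4$. Including the conditioning, the total failure probability is at most $\varepsilon$. ∎
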